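# Split the Budget by Rarity: Sharp Minimax Guarantees for Locally Private Gradients with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative clipping (Sha et al., 2024) spends part of the privacy budget on labelling each gradient as body or tail. It spends the rest on perturbing the gradient at a scale matched to its label. Both perturbations act on one record at a time, so the scheme can be read as a local protocol. We ask how much a private label can be worth in that model, and how the budget should be divided. We determine, up to universal constants, the minimax risk of estimating a mean gradient for every tail profile, sample size $n$, dimension $d$ and budget $\epsilon$. The lower bound allows arbitrary interaction. For sub-Weibull tails in high dimension, we also find the exact asymptotic constant at every privacy level. For large $\epsilon$ the risk is

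$$(1+o(1))\,\frac dn\Big(\frac{G^2}{2\epsilon}+\kappa\,c^2e^{-\epsilon}\Big),\qquad \kappa\approx2.47,$$

where $G^2$ is the second moment and $c$ is the optimal tail threshold. Thus the cost of the body falls like $1/\epsilon$, while the cost of the tail falls exponentially. The same results give the minimax rate of locally private convex optimization with heavy tails.

## 1 Introduction

DPSGD [1] clips every gradient at a threshold $c$ and adds noise proportional to $c$. Heavy tails force $c$ to be large, so a few records set the noise level for all the others.

Sha et al. [17] propose DC-DPSGD to relieve this. Each record produces a noisy score at cost $\epsilon_{\rm tr}$, and the scores decide whether it receives a large or a small threshold. Its clipped gradient is then perturbed at the matching scale, at cost $\epsilon_{\rm dp}$. The split $\epsilon=\epsilon_{\rm tr}+\epsilon_{\rm dp}$ is common to all records and is studied by ablation.

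Their privacy accounting is central. However, lines 9 and 10 of their Algorithm 1 add noise to each record separately, and the server only sorts and averages. This is the form of an interactive protocol in local differential privacy (LDP). In that model a label has an evident use, because a record labelled as body sends less noise. This leads to our question: *when every record perturbs its own gradient, how much can be gained by privately separating body from tail, and what share of the budget should the separation receive?*

The answer is that the share should depend on the record. A gradient whose norm is in the top fraction $p$ should spend about $\log(1/p)$ on its label and the remainder on its direction. A typical gradient therefore spends almost everything on its direction. A very rare gradient spends almost everything on its label, and describes its direction only through a random half-space of probability 27%. Our contributions are as follows.

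- We give a randomizer that implements this rule, and prove it minimax optimal up to universal constants for every tail profile and all $n,d,\epsilon$ (Theorem 5.2).
- We find the exact asymptotic minimax constant for sub-Weibull tails (Theorem 5.4). The factor $\log^{2\theta}(n/d)$ caused by a tail index $\theta$ disappears at $\epsilon\approx2\theta\log\log(n/d)$.
- We show that every fixed split between magnitude and direction can lose an unbounded factor (Proposition 4.1). We also derive the minimax rate for convex optimization (Theorem 5.5).

## 2 Related Work

**Bounded vectors under LDP.** On the unit ball, the minimax squared error is of order $d/(n\min\{\epsilon^2,\epsilon,d\})$ whenever this is at most one. The upper bound is due to Bhowmick et al. [5] and the interactive lower bound to Duchi and Rogers [9]. Asi, Feldman and Talwar [2] show that the cap mechanism PrivUnit of [5] is optimal among unbiased randomizers of unit vectors. We use their Gaussian version, PrivUnitG, as a building block.

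The closest earlier design is also in [5]. It privatizes magnitude and direction under a fixed split, and its magnitude error already decays exponentially in the magnitude budget. Our additions are the record-dependent split, the matching lower bounds and the exact constants.

**Heavy tails and clipping.** For scalars with a bounded $k$-th moment and $\epsilon\le1$, the LDP rate is $(n\epsilon^2)^{-(1-1/k)}$ [8]. Extensions treat contamination and federated batches [15, 16]. Zhao et al. [18] allow large $\epsilon$ and $d$ under coordinatewise moment bounds, and their tail term improves only polynomially in $\epsilon$. The choice of a single threshold is studied in [11, 12]. Dong et al. [7] sum disjoint magnitude ranges separately in the shuffle model. To our knowledge, the heavy-tailed LDP rate for general $\epsilon$ and $d$ has not been determined before.

**Information bounds.** Barnes, Chen and Özgür [4] show that Fisher information under LDP grows at most like $\epsilon$ for sub-Gaussian scores and like $e^\epsilon$ for scores of bounded variance. They combine this with the van Trees inequality [10], including for interactive protocols, and we follow that strategy. Here both growth rates occur in one problem, so we need inequalities that interpolate between them and retain the constants. The factor $(e^\epsilon-1)^2e^{-\epsilon}$ appears in the contraction bounds of [3]. Our representation of private channels is in the spirit of [13].

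## 3 Preliminaries

### 3.1 Notations

Norms of vectors are Euclidean. The symbols $\lesssim$ and $\asymp$ hide universal constants unless a subscript says otherwise. Integrals without limits or a measure are over $p\in(0,1)$. Put

$$\alpha=e^\epsilon-1,\qquad \psi=\alpha^2e^{-\epsilon},\qquad \Lambda(p)=\log(2+pe^\epsilon).$$

Then $\epsilon^2\le\psi\le e^\epsilon\le\psi+2$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define

$$m(a)=\varphi(\bar\Phi^{-1}(a)),\qquad \kappa=\min_{0<a<1}\frac{a}{m(a)^2}\approx2.470,$$

with $m(0)=m(1)=0$. The minimum is attained at $a_*\approx0.270$. The same optimization underlies Kelley's 27% rule in test theory [14].

**Definition 3.1 (Local Protocol).** Each of $n$ users holds one record. In each of finitely many rounds, a user chosen on the basis of the transcript sends a message. The message depends on the transcript and on that user's record and private coins. The protocol is $(\epsilon,\delta)$-LDP if the full transcript $Z$, which includes all public coins, satisfies

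$$\mathbb P(Z\in F)\le e^\epsilon\,\mathbb P'(Z\in F)+\delta$$

for all events $F$ and all pairs of datasets that differ in one record.

### 3.2 Assumptions

A *profile* is a nonincreasing, integrable, nonzero function $Q:(0,1]\to[0,\infty)$.

**Assumption 3.1 (Tail Profile).** The gradient $X\in\mathbb R^d$ satisfies $\mathbb P(\|X\|>Q(p))\le p$ for all $p$.

Equivalently, $\|X\|$ is stochastically dominated by $Q(U)$, where $U$ is uniform on $(0,1)$. We write $\mathcal P(Q)$ for this class of laws and set $G^2=\int Q^2$.

A sub-Weibull norm has profile $K\log^\theta(2/p)$. Sub-Weibull noise around a bounded mean, as assumed in [17], adds a constant to that profile. The moment bound $\mathbb E\|X\|^k\le1$ gives the profile $p^{-1/k}$.

For $n$ i.i.d. records, the minimax risk is

$$\mathfrak M=\inf\ \sup_{P\in\mathcal P(Q)}\mathbb E\|\hat\mu(Z)-\mathbb E_PX\|^2,$$

where the infimum is over all $(\epsilon,\delta)$-LDP protocols and all estimators.

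## 4 Limits of a Fixed Budget Split

We first examine the standard design. A randomizer has *split* $(\epsilon_1,\epsilon_2)$ if, on nonzero inputs:

- changing only the norm changes output probabilities by a factor of at most $e^{\epsilon_1}$;
- changing only the direction changes them by a factor of at most $e^{\epsilon_2}$.

Such a design is charged $\epsilon=\epsilon_1+\epsilon_2$.

**Proposition 4.1 (Cost of a Fixed Split).** *Let a randomizer with split $(\epsilon_1,\epsilon_2)$ be unbiased on the ball of radius $c$. If $X$ is rotation invariant and $0<\|X\|\le c$, then the output $Y$ satisfies*

$$\mathbb E\|Y\|^2\ge\frac d{4\epsilon_2}\max\{\mathbb E\|X\|^2,\ e^{-\epsilon_1}c^2\}.$$

*Table 1: Second moment of one message, divided by $d$, for sub-Weibull gradients clipped at a large threshold $c$. The budgets are large, and small relative to $d$.*

| Design | Second moment divided by $d$ |
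|---|---|
| One threshold with PrivUnit [2, 5] | $\Theta(c^2/\epsilon)$ |
| PrivUnit with ScalarDP [5] | $O\big((G^2+c^2e^{-2\epsilon_1/3})/\epsilon_2\big)$ |
| Any fixed split | $\Omega\big((G^2+c^2e^{-\epsilon_1})/\epsilon_2\big)$ |
| Algorithm 1 | $(1+o(1))\big(G^2/(2\epsilon)+\kappa c^2e^{-\epsilon}\big)$ |

**Remark 4.1.** At $c^2=G^2e^\epsilon/\epsilon$, the last row is of order $G^2/\epsilon$, while every fixed split costs at least order $G^2/\log\epsilon$. For this and all larger $c$, the even split loses a factor of order at least $e^{\epsilon/2}/\epsilon$.

## 5 Discriminative Clipping with a Rarity-Dependent Split

A message consists of a magnitude label and a Gaussian vector. A truthful message draws the vector from a half-space, or *cap*, that points along the gradient. Decoy messages provide the privacy. Each label has its own cap size, and its decoy rate is inversely proportional to that size.

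**Algorithm 1: Randomizer with level-dependent caps**

**Input:** $x\in\mathbb R^d$, levels $0=r_0\le r_1\le\dots\le r_J$, and cap sizes $a_0=1$ and $a_1,\dots,a_J\in(0,1)$. Let $N=1+\sum_{j=0}^J1/(\alpha a_j)$.

1. Set $r=\min\{\|x\|,r_J\}$ and $u=x/\|x\|$. If $x=0$, take any unit vector $u$.
2. Let $i$ be the least index with $r\le r_i$. If $i\ge1$, decrease $i$ by one with probability $(r_i-r)/(r_i-r_{i-1})$.
3. With probability $1/N$, send $(i,v)$, where $v\sim\mathcal N(0,I_d)$ is conditioned on $\langle v,u\rangle\ge\bar\Phi^{-1}(a_i)$.
4. Otherwise send a decoy $(j,v)$, where $\mathbb P(j)\propto1/a_j$ and $v\sim\mathcal N(0,I_d)$.

**Decoding:** A message $(j,v)$ is read as $Y=Nr_j\,a_jv/m(a_j)$ if $j\ge1$, and as $Y=0$ if $j=0$.

**Theorem 5.1 (Privacy Guarantee).** *Algorithm 1 is $(\epsilon,0)$-LDP, and $\mathbb E[Y\mid x]$ equals $x$ clipped at $r_J$. If the input is random and step 2 returns $j$ with probability $p_j$, then*

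$$\mathbb E\|Y\|^2\le N\sum_{j=1}^Jr_j^2\Big[p_j+\frac{d\,a_j^2}{m(a_j)^2}\Big(p_j+\frac1{\alpha a_j}\Big)\Big].\tag{1}$$

A truthful message at level $j$ carries $\log(1/a_j)$ nats about the direction. For large $\epsilon$, other records imitate its label with probability about $e^{-\epsilon}/a_j$. Matching this probability to $p_j$ gives $\log(1/a_j)=\epsilon-\log(1/p_j)$, which is the rule stated in the introduction.

### 5.1 Minimax Rate for Every Tail Profile

Let $q$ be the largest number in $(0,1]$ with

$$nq\le1+\frac d{\log(1+q\psi)}.\tag{2}$$

Equality holds if $q<1$. Define

$$\mathsf R=\Big(\int_0^qQ\Big)^2+\frac1n\int_q^1Q(p)^2\Big(1+\frac d{\Lambda(p)}\Big)dp.\tag{3}$$

**Theorem 5.2 (Minimax Rate).** *For every profile, all $n,d\ge1$, all $\epsilon>0$ and all $0\le\delta\le1/n$,*

$$\mathfrak M\asymp\mathsf R.$$

*The upper bound is attained without interaction by averaging the outputs of Algorithm 1.*

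**Remark 5.1.** The first term of (3) is the contribution of gradients too rare to estimate. In the second term, a gradient of rarity $p$ has the effective budget $\Lambda(p)\asymp\max\{1,\epsilon-\log(1/p)\}$. The lower bound covers Gaussian noise and every labelling rule, including the projected traces of [17]. For $\epsilon\le1$ our construction uses one threshold, so discrimination gains at most a constant factor in that range.

**Corollary 5.3 (Sub-Weibull and Polynomial Tails).** *Let $\epsilon\ge1$, $n\ge d$ and $\delta\le1/n$. For $Q(p)=K\log^\theta(2/p)$,*

$$\mathfrak M\asymp_\theta K^2\Big[\frac d{n\min\{\epsilon,d\}}+\frac d{ne^\epsilon}\log^{2\theta}\frac{ne^\epsilon}d\Big].$$

*Over the class $\mathbb E\|X\|^k\le1$ with $k>2$, the minimax risk is*

$$\asymp_k\ \frac d{n\min\{\epsilon,d\}}+\Big(\frac d{ne^\epsilon}\Big)^{1-1/k}.$$

**Remark 5.2.** For bounded vectors and $1\le\epsilon\le d$, LDP reduces the effective sample size to $n\epsilon/d$. The tail term is governed by $ne^\epsilon/d$ instead, however large $d$ is. For sub-Weibull tails, the two terms cross at $\epsilon=(2\theta+o(1))\log\log(n/d)$, provided this is at most $d$.

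### 5.2 Exact Constants for Body and Tail

Define

$$\frac1{C(\epsilon)}=\max_{a,b\in(0,1]}\frac{e^\epsilon\,b\,m(a)^2+a\,m(b)^2}{b+e^\epsilon a}.\tag{4}$$

Appendix D shows that $\kappa\le C(\epsilon)\le2\pi$, with limits $2\pi$ as $\epsilon\to0$ and $\kappa$ as $\epsilon\to\infty$.

A profile is *slowly varying* if $Q(\lambda p)/Q(p)\to1$ as $p\to0$ for every $\lambda>0$. This includes all sub-Weibull and lognormal profiles.

**Theorem 5.4 (Exact Minimax Risk).** *Fix an unbounded, slowly varying profile, and let $\delta=0$. Let $n,d,\epsilon$ vary so that $d/(1+\epsilon)\to\infty$ and $n\min\{\epsilon,\epsilon^2\}/d\to\infty$. Put $q_0=\sqrt{d/(n\psi)}$ and $c=Q(q_0)$. Then*

$$\mathfrak M=(1+o(1))\,\frac dn\Big(\frac{G^2}{2\epsilon}+\frac{C(\epsilon)\,c^2}{\psi}\Big).$$

**Remark 5.3.** Both terms contain the whole budget $\epsilon$, so body and tail do not compete for it even in the leading constant. When $\epsilon\to\infty$, two cap sizes attain the optimum: one for the body and one for the tail. In this sense the two-class structure proposed in [17] is asymptotically optimal in the local model, once each class has its own split.

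### 5.3 Convergence of Locally Private SGD

Let $L(w)=\mathbb E\,\ell(w,z)$ with $\nabla L=\mathbb E\nabla\ell$. Suppose that the law of $\nabla\ell(w,z)$ lies in $\mathcal P(Q)$ for every $w$. User $t$ applies the randomizer of Theorem 5.2 to $\nabla\ell(w_t,z_t)$, and the server sets $w_{t+1}=w_t-\gamma Y_t$. Each user speaks once, so the protocol is $(\epsilon,0)$-LDP.

**Theorem 5.5 (Convergence).**

*(i) For convex losses on a ball of radius $D$, the projected method with a suitable step size satisfies*

$$\mathbb EL(\bar w)-\min L\lesssim D\sqrt{\mathsf R},$$

*where $\bar w$ is the average iterate. Every $(\epsilon,\delta)$-LDP protocol with $\delta\le1/n$ has worst-case excess risk $\gtrsim D\sqrt{\mathsf R}$.*

*(ii) If $L$ is $\beta$-smooth on $\mathbb R^d$ and $L(w_1)-\inf L\le\Delta$, a suitable step size gives*

$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla L(w_t)\|^2\lesssim\sqrt{\beta\Delta\mathsf R}+\mathsf R.$$

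**Remark 5.4.** We do not claim that (ii) is optimal.

## 6 Guidance for Thresholds and Budgets

We report no experiments. For large $\epsilon$, the proof of Theorem 5.4 suggests the following settings.

- Set the tail threshold to $Q(\sqrt{d/(n\psi)})$.
- Give the tail level a cap of size $0.27$.
- Give the body levels caps of size $e^{-(1-o(1))\epsilon}$.

As an illustration, take $\epsilon=8$. Single-threshold PrivUnitG pays $dc^2/n$ times $\min_a(1+\alpha a)^2/(\alpha\,m(a))^2\approx0.133$. The corresponding coefficient in Theorem 5.4 is $C(8)/\psi\approx8.3\times10^{-4}$, about 160 times smaller. The body term must be added to it.

## 7 Conclusion

In the local model, a private body-or-tail label reduces the cost of the tail exponentially in $\epsilon$. The optimal division of the budget depends on the rarity of each gradient. We have found the resulting risk for all tail profiles, and its exact constant for sub-Weibull tails. Our guarantees are in expectation and assume a known upper bound on the profile. They make no claim about the central model.

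## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[3] S. Asoodeh, H. Zhang. Contraction of locally differentially private mechanisms. IEEE JSAIT, 2024.

[4] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.

[5] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

[6] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[7] W. Dong, Q. Luo, G. Fanti, E. Shi, K. Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. arXiv:2403.10116.

[8] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

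[9] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[10] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[11] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS, 2021.

[12] M. Joseph, A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281.

[13] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

[14] T. L. Kelley. The selection of upper and lower groups for the validation of test items. Journal of Educational Psychology, 1939.

[15] M. Li, T. Berrett, Y. Yu. On robustness and local differential privacy. Annals of Statistics, 2023.

[16] J. K. C. Ng, T. Berrett, Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.

[17] H. Sha, Y. Cao, Y. Liu, Y. Wu, R. Liu, H. Chen. Clip body and tail separately: high probability guarantees for DPSGD with heavy tails. arXiv:2405.17529.

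[18] P. Zhao et al. Learning with user-level local differential privacy. arXiv:2405.17079.

# Appendix

## A Preliminaries

### A.1 Properties

Throughout, $\xi\sim\mathcal N(0,I_d)$. We use the following standard Gaussian facts.

- **(G1)** The function $m$ is concave, $m(a)=m(1-a)$, and $m^2\le1/(2\pi)$. By the definition of $\kappa$, $m(a)^2\le a/\kappa$.
- **(G2)** If $0\le h\le1$, then $\|\mathbb E[h(\xi)\xi]\|\le m(\mathbb Eh(\xi))$, with equality for indicators of half-spaces. This is the Neyman–Pearson lemma applied in each direction.
- **(G3)** We have $m(a)^2\le2a^2\log(1/a)$. The two sides are asymptotically equal as $a\to0$, and comparable on $(0,1/2]$.
- **(G4)** A standard normal variable conditioned on a half-line has variance at most one. Also $(\mathbb E\|\xi\|)^2\ge d^2/(d+1)\ge d/2$.

### A.2 Theoretical tools

Let $U$ be uniform on $(0,1)$ and independent of $\xi$. For a bounded measurable $g\ge0$ on $(0,1)$, define

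$$\mathcal I(g)=\sup\ \mathbb E\big\|\mathbb E[g(U)\xi\mid Z]\big\|^2.$$

The supremum is over all $(\epsilon,\delta)$-private channels from the single record $(U,\xi)$ to $Z$.

All our minimax lower bounds use one family. Draw $\omega\sim\mathcal N(0,I_d)$ and independent copies $(U_i,\xi_i)$ of $(U,\xi)$, and set

$$W_i=g(U_i)\,\omega+\xi_i,\qquad X_i=Q(U_i)\,W_i/\|W_i\|.\tag{5}$$

Given $\omega$, the $X_i$ are i.i.d. with law in $\mathcal P(Q)$. Denote their mean by $\mu(\omega)$.

**Lemma A.1.** *Run any $(\epsilon,\delta)$-LDP protocol on (5). Every $f(Z)$ with $\|f\|\le1$ satisfies $\mathbb E\langle f,\omega\rangle\le\sqrt{n\mathcal I(g)}$. Moreover,*

$$\mathfrak M\ge\frac{d^2}{(d+1)(1+\|g\|_\infty^2)}\cdot\frac{(\int Qg)^2}{n\mathcal I(g)+d}.\tag{6}$$

*Proof.* Put $s_i=g(U_i)\xi_i$, $S=\sum_is_i$ and $\bar S=\mathbb E[S\mid Z,\omega]$.

Condition on $\omega$. The users' states, consisting of $(U_i,\xi_i)$ and private coins, are independent. Each message depends on the past transcript and on one state. By induction on the rounds, the states remain independent given $Z$. Hence, for $i\ne j$,

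$$\mathbb E\langle\mathbb E[s_i\mid Z],\mathbb E[s_j\mid Z]\rangle=\mathbb E\langle s_i,s_j\rangle=0.$$

Averaging over the other users shows that $(U_i,\xi_i)\mapsto Z$ is an $(\epsilon,\delta)$-private channel. Therefore $\mathbb E\|\bar S\|^2\le n\mathcal I(g)$.

Now let $\omega$ be random again. Given all $U_i$, the vectors $S-\omega,W_1,\dots,W_n$ are centered and jointly Gaussian, and $S-\omega$ is uncorrelated with every $W_i$. The transcript is generated from the pairs $(U_i,W_i)$ and independent coins, so $\mathbb E[S-\omega\mid Z]=0$. Thus $\mathbb E\langle f,\omega\rangle=\mathbb E\langle f,\bar S\rangle$, which proves the first claim.

Since also $\mathbb E[S\mid\omega]=0$, every square-integrable estimator satisfies

$$\mathbb E\langle\hat\mu-\mu(\omega),\bar S-\omega\rangle=\mathbb E\langle\mu(\omega),\omega\rangle=\mathbb E\|\xi\|\int\frac{Qg}{\sqrt{1+g^2}}.$$

The last step uses $\mathbb E[\omega\mid U_1,W_1]=gW_1/(1+g^2)$, with $g=g(U_1)$. Finally, $\mathbb E\|\bar S-\omega\|^2=\mathbb E\|\bar S\|^2+d$. Cauchy–Schwarz and (G4) give (6). ∎

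**Lemma A.2.** *We have $\mathcal I(g)\le d\int g^2$ and*

$$\mathcal I(g)\lesssim\min\Big\{\int g^2\Lambda,\ \psi\Big(\int g\Big)^2\Big\}+\delta d\int g^2.$$

*Proof.* The first bound is Jensen's inequality.

Write $T=(U,\xi)$ and $s=g(U)\xi$. Let $\Pi$ be the law of $(T,Z)$, and let $\Pi_0$ be the product of its marginals. Take the density of the absolutely continuous part of $\Pi$ with respect to $\Pi_0$, and truncate it to $[e^{-\epsilon},e^\epsilon]$. Call the result $F$, and put $\rho=\Pi-F\Pi_0$.

For each $t$, the law of $Z$ given $T=t$ and the marginal law of $Z$ satisfy the privacy inequality in both directions. So $|\rho|$ has conditional mass at most $2\delta$ at each $t$. Also $|\rho|\le\Pi+\Pi_0$. Whenever $\mathbb E\|f(Z)\|^2\le1$, Cauchy–Schwarz therefore gives

$$\int\langle s,f\rangle\,d\rho\le2\Big(\delta d\int g^2\Big)^{1/2}.$$

By duality in $L^2$, it remains to bound $\mathbb E_Z\|\mathbb E_T[sF]\|^2$, where the expectations are under $\Pi_0$.

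Let $\ell(p,z)=\mathbb E_\xi F$. Truncation raises the density by at most one, so $\int\ell\,dp\le2$ and $\mathbb E_Z\ell\le2$. By (G2),

$$\|\mathbb E_\xi[\xi F]\|\le e^\epsilon m(e^{-\epsilon}\ell).\tag{7}$$

Then (G3) and Cauchy–Schwarz give

$$\|\mathbb E_T[sF]\|^2\le\int g^2\Lambda\ell\ \cdot\int\frac{2\ell\log(e^\epsilon/\ell)}{\Lambda}.$$

Put $y(p)=e^\epsilon/(2+pe^\epsilon)^2$, so that $\int y\le1/2$. We have

$$\ell\log(e^\epsilon/\ell)=2\ell\Lambda+\ell\log(y/\ell)\le2\ell\Lambda+y/e.$$

Since $\Lambda\ge\log2$, the second factor above is at most $9$. Averaging over $Z$ gives the bound $18\int g^2\Lambda$.

For the other bound, we show that $\mathbb E_Z\|\mathbb E_\xi[\xi F]\|^2\lesssim\psi$ for each $p$. If $\epsilon\ge1$, then (7) and (G1) bound it by $2e^\epsilon/\kappa$. If $\epsilon\le1$, apply (G2) to $(F-e^{-\epsilon})/(e^\epsilon-e^{-\epsilon})$ to get the bound $(e^\epsilon-e^{-\epsilon})^2\lesssim\epsilon^2$. Minkowski's inequality in $p$ finishes the proof. ∎

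**Lemma A.3.** *Let $\delta=0$. For bounded $g_1,g_2\ge0$ and $0<t<1$,*

$$\mathcal I(g_1+g_2)\le\Big(1+\frac1\epsilon\Big)\Big[2\epsilon\int g_1^2+\frac\alpha\kappa\Big(\int g_2\Big)^2\Big],\tag{8}$$

$$\mathcal I(\mathbf 1_{(0,t]})\le\frac{t^2\psi}{(1-t)\,C(\epsilon)}.\tag{9}$$

*Proof.* Take the essential infimum of the channel density over all inputs. This writes the channel as $(1+\alpha h(p,\xi,z))\,\nu(dz)$ with $0\le h\le1$. Put $\bar h(p,z)=\mathbb E_\xi h$ and $H(z)=\int\bar h\,dp$. For almost every $p$,

$$\int(1+\alpha\bar h)\,d\nu=1.\tag{10}$$

Bayes' rule and (G2) give

$$\mathbb E\|\mathbb E[g(U)\xi\mid Z]\|^2\le\int\frac{\alpha^2\big(\int g\,m(\bar h)\,dp\big)^2}{1+\alpha H}\,d\nu.\tag{11}$$

*Proof of (8).* The elementary bound $x\log(1/x)\le\epsilon x+e^{-\epsilon-1}\le\epsilon x+1/\alpha$, together with (G3) and Cauchy–Schwarz, gives

$$\Big(\int g_1m(\bar h)\Big)^2\le\Big(2\epsilon\int g_1^2\bar h\Big)\Big(H+\frac1{\alpha\epsilon}\Big).$$

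Similarly, (G1) gives

$$\Big(\int g_2m(\bar h)\Big)^2\le\Big(\frac\alpha\kappa\int g_2\int g_2\bar h\Big)\frac1\alpha.$$

Combine these using $(\sqrt{x_1y_1}+\sqrt{x_2y_2})^2\le(x_1+x_2)(y_1+y_2)$. The second factors sum to at most $(1+1/\epsilon)(1+\alpha H)/\alpha$, which cancels the denominator in (11). By (10), $\int\alpha\bar h\,d\nu\le1$, and (8) follows.

*Proof of (9).* Let $a(z)$ and $b(z)$ be the averages of $\bar h$ over $(0,t]$ and $(t,1]$. By concavity of $m$, the right side of (11) is at most

$$\frac{t^2\alpha^2}{1-t}\int\frac{m(a)^2}{1+\alpha b}\,d\nu.$$

Put $\Gamma=e^{-\epsilon}/C(\epsilon)$. By (4), for all $x,y\in(0,1]$,

$$\frac{m(x)^2-\Gamma}x\le\frac{e^\epsilon\Gamma-e^{-\epsilon}m(y)^2}y.$$

Choose $\lambda$ between the supremum of the left side and the infimum of the right side. Taking $x=a$ and $y=1-a$ gives, for all $a\in[0,1]$,

$$m(a)^2\le\Gamma+\lambda a,\qquad e^{-\epsilon}m(a)^2\le e^\epsilon\Gamma-\lambda(1-a).$$

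By convexity, $1/(1+\alpha b)\le(1-b)+be^{-\epsilon}$. Hence

$$\frac{m(a)^2}{1+\alpha b}\le\Gamma(1+\alpha b)+\lambda(a-b).$$

By (10), the right side integrates to $\Gamma$. Since $\alpha^2\Gamma=\psi/C(\epsilon)$, this proves (9). ∎

## B Fixed Splits and the Privacy Guarantee

**Proof of Proposition 4.1.** Use the input $r\xi/\|\xi\|$ with $0<r\le c$, and let $V(r)=\mathbb E\|Y\|^2$. The posterior of $\xi$ given $Y$ has density at most $e^{\epsilon_2}$ relative to its prior. So (G2) and (G3) give $\|\mathbb E[\xi\mid Y]\|^2\le2\epsilon_2$. By unbiasedness,

$$r\,\mathbb E\|\xi\|=\mathbb E\langle Y,\xi\rangle\le\sqrt{2\epsilon_2V(r)}.$$

Thus $V(r)\ge dr^2/(4\epsilon_2)$. The condition on norms gives $V(r)\ge e^{-\epsilon_1}V(c)$. Average both inequalities over $r=\|X\|$. ∎

**Proof of Theorem 5.1.** Given $i$ and $u$, the message $(j,v)$ has density

$$\frac{1+\alpha\,\mathbf 1\{j=i,\ \langle v,u\rangle\ge\bar\Phi^{-1}(a_j)\}}{N\alpha a_j}$$

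with respect to counting measure times Gaussian measure. The numerator lies in $[1,e^\epsilon]$, and it still does after averaging over $i$. This proves privacy.

Decoys have mean zero. By (G2), a truthful $v$ has mean $u\,m(a_i)/a_i$. So $\mathbb E[Y\mid i,u]=r_iu$, and step 2 ensures $\mathbb E[r_i\mid x]=r$.

By (G4), a truthful $v$ satisfies $\mathbb E\|v\|^2\le d+m(a_i)^2/a_i^2$. A decoy with label $j$ has probability $1/(N\alpha a_j)$ and satisfies $\mathbb E\|v\|^2=d$. Summing over labels gives (1). ∎

## C Minimax Rate for Every Tail Profile

Put $A=\int_0^qQ$, so that $A\ge qQ(q)$.

### C.1 Upper bound in Theorem 5.2

We construct a randomizer such that, for every law in $\mathcal P(Q)$,

$$\|\mathbb EY-\mathbb EX\|\le A,\qquad\mathbb E\|Y\|^2\lesssim n\mathsf R.\tag{12}$$

The average of $n$ outputs then has risk $\lesssim\mathsf R$. If $q=1$, take $Y=0$.

Otherwise put $\bar q=\max\{q,e^{-\epsilon}\}$, and let $J\ge1$ be least with $2^{-J}\le2\bar q$. Use

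$$r_j=Q(2^{-j}),\quad a_j=2^je^{-\epsilon}\quad(1\le j<J),\qquad r_J=Q(q),\quad a_J=\frac{e^{-\epsilon}}{2\bar q}.$$

These cap sizes are at most $1/2$, and $N\le5e^\epsilon/\alpha$. Level $j$ is reached only if $\|X\|>r_{j-1}$. Hence $p_j\le2^{1-j}$, and in particular $p_J\le4\bar q$. The bias is at most $\int(Q-Q(q))_+\le A$.

Levels $1\le j<J$ exist only if $e^\epsilon>4$, and then $N\lesssim1$. They satisfy $2^{-j}e^\epsilon>2$, so $\log(1/a_j)\ge\Lambda(2^{-j})/2$. By (G3), level $j$ contributes to (1) at most a constant times

$$2^{-j}Q(2^{-j})^2\Big(1+\frac d{\Lambda(2^{-j})}\Big)\le2\int_{2^{-j-1}}^{2^{-j}}Q^2\Big(1+\frac d\Lambda\Big).$$

These intervals are disjoint and lie in $(q,1)$.

Level $J$ contributes at most a constant times $Q(q)^2$ multiplied by

$$\frac{e^\epsilon\bar q}{\psi}\Big(1+\frac d{\log(2\bar qe^\epsilon)}\Big).\tag{13}$$

If $q\le e^{-\epsilon}$ or $\epsilon\le1$, then (13) is $\lesssim d/\psi\le dq/\log(1+q\psi)$. Otherwise $\bar q=q$, $e^\epsilon\lesssim\psi$ and $2qe^\epsilon\ge1+q\psi$. In both cases, equality in (2) shows that (13) is $\lesssim nq^2$. So level $J$ contributes $\lesssim nA^2$, which proves (12).

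### C.2 Lower bound in Theorem 5.2

By (6), it suffices to find $g$ with

$$0\le g\le1,\qquad n\mathcal I(g)\lesssim d,\qquad\Big(\int Qg\Big)^2\gtrsim\mathsf R.\tag{14}$$

Since $\delta\le1/n$, the $\delta$ term of Lemma A.2 contributes $O(d)$ to $n\mathcal I(g)$ whenever $g\le1$.

For $w=1$ and for $w=d/\Lambda$, put $B_w=\frac1n\int_q^1Q^2w$. Then $\mathsf R=A^2+B_1+B_{d/\Lambda}$. We distinguish cases according to the largest of these three terms.

*Case 1: $A^2$ is largest.* Take $g=\mathbf 1_{(0,q]}$, so that $\int Qg=A$. Since $\Lambda(q)\le\log(4+q\psi)$, we have $\min\{\Lambda(q),q\psi\}\lesssim\log(1+q\psi)$. Lemma A.2 and (2) give

$$n\mathcal I(g)\lesssim nq\min\{d,\log(1+q\psi)\}+d\le3d.$$

*Case 2: some $B_w$ is largest.* Then $q<1$. Take

$$g=\frac{Qw}{n\sqrt{B_w}}\,\mathbf 1_{(q,1]}.$$

Equality in (2) gives $w\le nq$ on $(q,1]$, so $g\le qQ(q)/\sqrt{B_w}\le1$. Also $\int Qg=\sqrt{B_w}$. The function $d/w$ equals $d$ or $\Lambda$, so Lemma A.2 gives

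$$n\mathcal I(g)\lesssim n\int g^2\,\frac dw+d=2d.$$

This proves (14) and Theorem 5.2. ∎

### C.3 Proof of Corollary 5.3

Consider the profiles $\log^\theta(2/p)$, $p^{-1/k}$ and $1$. Constants may now depend on the profile. Each satisfies $Q\gtrsim1$, $\int_0^pQ\asymp pQ(p)$, and $pQ(p)^2\lesssim p^{2\eta}$ for some $\eta>0$. Put $M=(1+d/\epsilon)/n$ and $q_0=\sqrt{d/(n\psi)}<1$. We claim that

$$\mathsf R\asymp M+q_0^2Q(q_0)^2.$$

For the lower bound, $q_0$ satisfies (2), so $q\ge q_0$ and $A\ge q_0Q(q_0)$. If $q\le1/2$, the second term of (3) is $\gtrsim M$, because $\Lambda\le2\epsilon$. If $q>1/2$, then $A^2\gtrsim1\gtrsim M$.

For the upper bound, splitting at $p=e^{-\epsilon/2}$ shows that $p^\eta/\Lambda(p)\lesssim1/\epsilon$. So the second term of (3) is $\lesssim M$. If $q\psi\le1$, then (2) gives $q\le\sqrt3\,q_0$, and hence $A\lesssim q_0Q(q_0)$. If $q\psi>1$, then (2) gives

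$$A^2\lesssim q^{1+2\eta}\lesssim\frac{q^{2\eta}}n\Big(1+\frac d{\Lambda(q)}\Big)\lesssim M.$$

This proves the claim. Since $\psi\asymp e^\epsilon$, the sub-Weibull statement follows.

The $k$-th moment class is contained in $\mathcal P(p^{-1/k})$, which gives its upper bound. It contains $\mathcal P(1)$ and $\mathcal P(q_0^{-1/k}\mathbf 1_{(0,q_0)})$. By Theorem 5.2, these classes have risks $\gtrsim M$ and $\gtrsim q_0^{2-2/k}$ respectively. ∎

## D Exact Constants for Body and Tail

### D.1 The function $C(\epsilon)$

By (G1), the numerator in (4) is at most $ab(1+e^\epsilon)/\kappa$. So the ratio tends to zero as $ab\to0$, and the maximum is attained. The denominator is at least $ab(1+e^\epsilon)$, which gives $C\ge\kappa$. The bound $m^2\le1/(2\pi)$ gives $C\ge2\pi e^{-\epsilon}$.

The choices $(a,b)=(1/2,1/2)$ and $(a_*,1)$ give $C\le2\pi$ and $C\le\kappa(1+e^{-\epsilon}/a_*)$. The stated limits follow.

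### D.2 Proof of Theorem 5.4

The hypotheses imply $q_0\to0$ and $c\to\infty$. We use two standard facts about slowly varying functions [6, Chapter 1]: as $p\to0$,

$$Q(p)=p^{-o(1)},\qquad\int_0^pQ\sim pQ(p).$$

Hence $G<\infty$, and clipping at any level of at least $c$ has squared bias

$$o(q_0^2c^2)=o\big(dc^2/(n\psi)\big).$$

For the upper bounds it therefore suffices to control second moments. By passing to subsequences, we may assume that $\epsilon\to\infty$ or that $\epsilon$ is bounded.

**Upper bound when $\epsilon\to\infty$.** Fix $\eta\in(0,1)$. In Algorithm 1, use the body levels $r_j=j\eta$ for

$$1\le j\le J'=\lceil Q(e^{-2\epsilon})/\eta\rceil=e^{o(\epsilon)},$$

all with cap size $e^{-(1-\eta)\epsilon}$. If $c>r_{J'}$, add one tail level $c$ with cap size $a_*$.

We have $\sum_{j\le J'}(1+r_j^2)/(\alpha a_j)\to0$, and so $N\to1$. Rounding between adjacent body levels adds variance at most $\eta^2$, so $\sum_{j\le J'}p_jr_j^2\le G^2+\eta^2$. By (G3) and $d/\epsilon\to\infty$, the body contributes to (1) at most

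$$(1+o(1))\frac{d\,(G^2+\eta^2)}{2(1-\eta)\epsilon}.$$

The tail level has probability at most $e^{-2\epsilon}$, so it contributes at most $(1+o(1))\,\kappa dc^2/\alpha$. Now use $\kappa/\alpha\sim C(\epsilon)/\psi$ and let $\eta\to0$.

**Lower bound when $\epsilon\to\infty$.** Fix $M>1$. Put $t=Mq_0$, $c'=Q(t)\sim c$ and $Q_M=\min\{Q,M\}$. Define

$$B=\frac{\int Q_M^2}{2\epsilon}+\frac{\kappa c'^2}\alpha,\qquad s^2=\frac{Md}{nB},\qquad g_1=\frac{sQ_M}{2\epsilon},\qquad g_2=\frac{s\kappa c'}{\alpha t}\mathbf 1_{(0,t]}.$$

For $g=g_1+g_2$ we have $\int Qg\ge sB$, and (8) gives $\mathcal I(g)\le(1+1/\epsilon)s^2B$. Bounding $B$ below by each of its two terms gives

$$\|g_1\|_\infty^2\le\frac{M^3d}{2n\epsilon\int Q_M^2}\to0,\qquad\|g_2\|_\infty^2\le\frac{\kappa\psi}{\alpha M}\le\frac\kappa M.$$

So (6) yields

$$\mathfrak M\ge\frac{1-o(1)}{(1+\kappa/M)(1+1/M)}\cdot\frac{dB}n.$$

Let $M\to\infty$.

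**Upper bound when $\epsilon$ is bounded.** Here $\psi/\epsilon$ is bounded and $c\to\infty$, so the body term in the theorem is negligible. We use a two-label variant of Algorithm 1.

Let $(a,b)$ attain (4). Put $\Gamma=e^{-\epsilon}/C(\epsilon)$ and

$$\nu_1=\frac b{b+e^\epsilon a},\qquad\nu_2=\frac a{b+e^\epsilon a},\qquad a_1=a,\qquad a_2=1-b.$$

Round $x$ to $cu$ with probability $\min\{1,\|x\|/c\}$, and to $0$ otherwise. Send $(j,v)$ with $j\in\{1,2\}$, using the following densities relative to Gaussian measure.

- On input $cu$, the density is $\nu_j\big(1+\alpha\mathbf 1\{\langle v,u\rangle\ge\bar\Phi^{-1}(a_j)\}\big)$.
- On input $0$, the density is $\nu_1$ for $j=1$ and $e^\epsilon\nu_2$ for $j=2$.

Both densities have total mass one and take values in $[\nu_j,e^\epsilon\nu_j]$, so the randomizer is $(\epsilon,0)$-LDP.

Decode the message as $Y=c\,w_jv$, where $w_1=m(a)/(\alpha\Gamma)$ and $w_2=e^{-\epsilon}m(b)/(\alpha\Gamma)$. By (4),

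$$\nu_1m(a)^2+e^{-\epsilon}\nu_2m(b)^2=\Gamma.$$

It follows that $Y$ has mean $cu$ on input $cu$. On input $0$, it has mean zero and second moment $dc^2/(\alpha^2\Gamma)=dc^2C(\epsilon)/\psi$. By privacy, the second moment on input $cu$ is at most $e^\epsilon$ times as large. That input occurs with probability at most $(\int Q)/c\to0$. Hence

$$\mathbb E\|Y\|^2\le(1+o(1))\,dc^2C(\epsilon)/\psi.$$

**Lower bound when $\epsilon$ is bounded.** Take $t=Mq_0$ and $g=M^{-1/2}\mathbf 1_{(0,t]}$. Then $(\int Qg)^2\ge(1-o(1))Mq_0^2c^2$. By (9), $n\mathcal I(g)\le(1+o(1))Md/C(\epsilon)$. So (6) and $C\le2\pi$ give

$$\mathfrak M\ge\frac{(1-o(1))\,C(\epsilon)\,q_0^2c^2}{(1+1/M)(1+2\pi/M)}.$$

Letting $M\to\infty$ completes the proof. ∎

## E Convergence of Locally Private SGD

**Upper bounds in Theorem 5.5.** By (12), given the past, $Y_t$ has bias at most $A\le\sqrt{\mathsf R}$ and second moment at most some $V\lesssim n\mathsf R$.

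For (i), start at the center of the ball. Expand $\|w_{t+1}-w^*\|^2$, sum over $t$, and use convexity. This gives

$$\mathbb EL(\bar w)-L(w^*)\le\frac{D^2}{2\gamma n}+\frac{\gamma V}2+2DA.$$

Take $\gamma=D/(n\sqrt{\mathsf R})$.

For (ii), smoothness gives

$$\mathbb EL(w_{t+1})\le\mathbb EL(w_t)-\frac\gamma2\mathbb E\|\nabla L(w_t)\|^2+\frac\gamma2A^2+\frac{\beta\gamma^2}2V.$$

Sum over $t$ and take $\gamma=\sqrt{\Delta/\beta}\,/(n\sqrt{\mathsf R})$.

**Lower bound in Theorem 5.5(i).** Take $g$ from (14), and scale it by a universal constant so that $n\mathcal I(g)\le d/4$. Use the records (5) and the loss $-\langle w,x\rangle$ on the centered ball. An output $Df(Z)$ with $\|f\|\le1$ has excess risk $D(\|\mu(\omega)\|-\langle f,\mu(\omega)\rangle)$.

Let $W\sim\mathcal N(y,I_d)$, and let $\chi$ be an independent chi-squared variable with two degrees of freedom. Completing the square gives

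$$\mathbb E\big[We^{-s^2\|W\|^2/2}\big]=\frac y{1+s^2}\,\mathbb Ee^{-s^2\|W\|^2/2}=y\,\mathbb Ee^{-s^2(\|W\|^2+\chi)/2}.$$

Integrating over $s>0$ shows that $\mathbb E[W/\|W\|]=y\,\mathbb E(\|W\|^2+\chi)^{-1/2}$. By Jensen's inequality and $g\le1$, it follows that $\mu(\omega)=\lambda(\omega)\,\omega$ with

$$\lambda(\omega)\ge\frac{\int Qg}{\sigma},\qquad\sigma=\sqrt{d+2+\|\omega\|^2}.$$

Put $\Xi=\|\omega\|-\langle f,\omega\rangle\in[0,2\|\omega\|]$, so that the excess risk is $D\lambda(\omega)\Xi$. Lemma A.1 and (G4) give

$$\mathbb E\,\Xi\ge\sqrt{d/2}-\sqrt d/2\ge\sqrt d/5.$$

Also $\mathbb E[\Xi\sigma]\le2\sqrt{d(2d+2)}\le4d$. By Cauchy–Schwarz,

$$\mathbb E[\Xi/\sigma]\ge\frac{(\mathbb E\,\Xi)^2}{\mathbb E[\Xi\sigma]}\ge\frac1{100}.$$

The expected excess risk is therefore at least $\frac D{100}\int Qg\gtrsim D\sqrt{\mathsf R}$. ∎
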